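\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\fa}{\mathfrak a}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\Large\bfseries The sharp integrability exponent in uniformly convex stochastic linear-quadratic control with random coefficients and jumps:\\ A weighted convexity approach}
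\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We consider indefinite linear-quadratic control with bounded random coefficients, driven by a scalar Brownian motion and a Poisson measure of finite intensity, with a cost that is uniformly convex with constant $\varepsilon$. The optimal feedback gain is unbounded in general, and Riccati theory controls only the second moments of the closed-loop system. Put $\kappa=1+\omega/\varepsilon$, where $\omega$ bounds the oscillation of the Riccati solution as seen through the control coefficient of the diffusion. When the control does not act on the jumps, we prove that the optimal state and control have moments of every order $p<2\sqrt\kappa/(\sqrt\kappa-1)$, and that the first-order optimality condition is well posed in $L^p$ if $|1-2/p|<1/\sqrt\kappa$. These ranges hold in every state and control dimension and require no sign condition on the weights. For each $\kappa>1$, both are exact for a scalar problem with nonnegative weights. When the control acts on the jumps, the moment range is capped by an explicit index of the closed-loop jump matrix, beyond which no estimate uniform in the initial pair can hold. This index can equal $2$ while $\kappa$ is arbitrarily close to $1$. The main tool is a sharp commutator inequality for martingale transforms.

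\section{Introduction}

\subsection{Problem formulation}

Let $W$ be a one-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times Z$ with intensity $\dd s\,\lambda(\dd z)$, where $\lambda(Z)<\infty$. Write $\widetilde N$ for the compensated measure, $\mathbb F=\{\mathcal F_t\}$ for the augmented filtration of $(W,N)$, and $\T$ for the set of stopping times with values in $[0,T]$. Given $\tau\in\T$ and $\xi\in L^2_{\mathcal F_\tau}(\Omega;\mathbb R^n)$, the state obeys
\begin{equation}\label{state}
\dd X=(AX_-+Bu)\dd s+(CX_-+Du)\dd W+\int_Z(EX_-+Fu)\,\widetilde N(\dd s,\dd z),\qquad X(\tau)=\xi .
\end{equation}

\textbf{Problem (SLQ-J):} Among square-integrable predictable $\mathbb R^m$-valued processes $u$, minimize
\[
J(\tau,\xi;u)=\E\Big[\ip{GX(T)}{X(T)}+\int_\tau^T\big(\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}\big)\dd s\Big].
\]

Our hypotheses are those of Ding, Wen, Xiong, and Zhang~\cite{DWXZ}.
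\begin{enumerate}[label=\bfseries(H\arabic*)]
\item The coefficients $A,B,C,D$ and the mark-dependent coefficients $E,F$ are bounded and predictable.
\item The weights $Q,S,R$ are bounded and predictable, $G$ is bounded and $\mathcal F_T$-measurable, and $G,Q,R$ are symmetric.
\item For some $\varepsilon>0$, one has $J(0,0;u)\ge\varepsilon\,\E\int_0^T|u|^2\dd s$ for all $u$.
\end{enumerate}

\subsection{Background and motivating examples}

Bismut~\cite{Bismut} introduced the Riccati equation for problems with random coefficients. Under the \emph{standard condition} $G,Q\ge0$, $S=0$, $R\ge\varepsilon I_m$, it was solved by Tang~\cite{Tang} for diffusions and by Zhang, Dong, and Meng~\cite{ZDM} with jumps. Sun, Xiong, and Yong~\cite{SXY} replaced the standard condition by (H3) for diffusions, and \cite{DWXZ} did so with jumps. The equation is
\begin{equation}\label{SRE}
\begin{aligned}
\dd P={}&-\Big(A^\top P_-+P_-A+C^\top P_-C+C^\top\Lambda+\Lambda C+Q-\widehat S^\top\widehat R^{-1}\widehat S\\
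&\qquad+\int_Z\big[\zeta E+E^\top\zeta+E^\top(P_-+\zeta)E\big]\lambda(\dd z)\Big)\dd s+\Lambda\dd W+\int_Z\zeta\,\widetilde N(\dd s,\dd z),\qquad P(T)=G,
\end{aligned}
\end{equation}
with
\begin{align*}
\widehat S&=S+B^\top P_-+D^\top(\Lambda+P_-C)+\int_ZF^\top\big[\zeta+(P_-+\zeta)E\big]\lambda(\dd z),\\
\widehat R&=R+D^\top P_-D+\int_ZF^\top(P_-+\zeta)F\,\lambda(\dd z).
\end{align*}
A solution is \emph{strongly regular} if $P$ is bounded, $\Lambda$ and $\zeta$ are square integrable, and $\widehat R$ is uniformly positive definite. Under (H1)--(H3) there is a maximal such solution, which we always denote by $(P,\Lambda,\zeta)$. With $\Theta=-\widehat R^{-1}\widehat S$, the \emph{closed-loop system with input $v$} is \eqref{state} with
\begin{equation}\label{loop}
u=\Theta X_-+v .
\end{equation}
The choice $v=0$ gives the optimal pair $(X^*,u^*)$.

The gain $\Theta$ contains $\Lambda$ and is usually unbounded, so the moment estimates for Lipschitz equations do not apply to \eqref{loop}. This obstacle is discussed in \cite{LWZ,SXY} and \cite[Remark~5.11]{DWXZ}. Optimality yields a second moment, but more is often needed; bounding the variance of the realized cost, for instance, calls for a fourth moment. We therefore study the \emph{critical exponent}
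\[
p^*=\sup\Big\{p\ge2:\ \text{for some }K,\ \ \E\sup_{\tau\le s\le T}|X^*(s)|^p\le K\,\E|\xi|^p\ \text{ for all }(\tau,\xi)\Big\}.
\]

\smallskip
\textbf{(Q1)}\; \emph{How much integrability does uniform convexity guarantee?}
\smallskip

For deterministic data $\Theta$ is bounded and $p^*=\infty$. Bounded random data can produce power tails.

\begin{exam}[A Pareto tail under the standard condition]\label{ex:intro1}
Let $\kappa>1$, $\dd X=Du\dd W$, $X(0)=1$, and $J=\E[GX(T)^2+\int_0^Tu^2\dd s]$. One can choose $D$ with values in $\{0,1\}$ and $G$ with values in $\{0,\kappa-1\}$ so that $\mathbb P(X^*(T)>r)$ is comparable to $r^{-2\sqrt\kappa/(\sqrt\kappa-1)}$ for $r\ge1$.
\end{exam}

\textbf{(Q2)}\; \emph{Do jumps change the answer?}
\smallskip

At a jump, the optimal state is multiplied by the \emph{closed-loop jump matrix} $\Gamma=I_n+E+F\Theta$. It was observed in \cite{DWXZ} that $\Gamma$ can be singular. It can also be very large, since it inherits the Brownian integrand $\Lambda$.

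\begin{exam}[No moment beyond the second]\label{ex:intro2}
Let $\lambda(Z)=1$, $\dd X=u\dd W+\int_Zu\,\widetilde N(\dd s,\dd z)$, $X(0)=1$, and let $J$ be as above. There are weights $G\ge0$ of arbitrarily small supremum norm for which $\E|X^*(T)|^p=\infty$ for all $p>2$.
\end{exam}

Both examples are constructed in Section~\ref{sec:ex}.

\subsection{Main results}

Call $\kappa\ge1$ a \emph{distortion bound} if there are continuous deterministic symmetric matrix functions $\underline P,\overline P$ on $[0,T]$ such that, almost surely,
\begin{equation}\label{kappa}
\underline P(t)\le P(t)\le\overline P(t)\ \text{ for all }t,\qquad D^\top(\overline P-\underline P)D\le(\kappa-1)\varepsilon I_m\ \text{ for a.e. }t.
\end{equation}
This is not an additional hypothesis: $1+2\|P\|_\infty\|D\|_\infty^2/\varepsilon$ is always a distortion bound. Define
\begin{equation}\label{exponents}
p_\kappa=\frac{2\sqrt\kappa}{\sqrt\kappa-1},\qquad
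p_J=\sup\Big\{q\ge2:\ \sup_{\tau\in\T}\Big\|\E\Big[\int_\tau^T\!\!\int_Z|\Gamma|^q\lambda(\dd z)\dd s\,\Big|\,\mathcal F_\tau\Big]\Big\|_\infty<\infty\Big\},
\end{equation}
with $p_1=\infty$. Under (H1)--(H3), we prove the following.

\begin{enumerate}[label=(\roman*)]
\item For every distortion bound $\kappa$,
\[
\min\{p_\kappa,p_J\}\le p^*\le p_J
\]
(Theorem~\ref{thm:main}). In particular, $p^*\ge p_\kappa$ when $F=0$, and Example~\ref{ex:intro1} gives equality for each $\kappa>1$. This answers \textbf{(Q1)}. As for \textbf{(Q2)}, jumps push $p^*$ below $p_\kappa$ exactly when $p_J<p_\kappa$, and then $p^*=p_J$.

\item If $F=0$, the first-order optimality condition is uniquely solvable in $L^p$, for arbitrary $L^p$ data, whenever
\[
\frac{2\sqrt\kappa}{\sqrt\kappa+1}<p<\frac{2\sqrt\kappa}{\sqrt\kappa-1}
\]
(Theorem~\ref{thm:iso}). In Example~\ref{ex:intro1} this fails for every other $p\in(1,\infty)$.

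\item If $p_J>2$, the uniqueness class of \cite{DWXZ} for \eqref{SRE} extends to solutions whose closed-loop states have only a suitable moment of order less than two (Corollary~\ref{cor:unique}). If $F=0$, the exponent $p_\kappa$ also applies to nonquadratic convex costs that have bounded Hessians and are strongly convex in the control, with $\kappa$ computed from the data (Corollary~\ref{cor:convex}).
\end{enumerate}

The difficulty is that (H3) is a single inequality in $L^2$ and gives no sign to $R$, $Q$, or $G$. We show that, on short intervals between jumps, this inequality survives the insertion of a weight $(M^*)^\delta$, where $M^*$ is the running maximum of a positive martingale and $\delta^2\kappa<1$. The loss caused by the weight is measured by a sharp commutator inequality (Theorem~\ref{thm:comm}). Building $M$ from the control itself then turns the weighted $L^2$ estimate into an $L^p$ estimate.

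\subsection{Recent related work}

Ma, Liu, and Meng~\cite{MLM} treat the Riccati equation with jumps for recursive costs, and Zhang, Yang, and Meng~\cite{ZYM} treat degenerate problems by adding a compensating measure. Their subject is solvability. Yong~\cite{Yong} asked when the $L^2$-solution of a coupled forward-backward system lies in $L^p$ for some $p>2$. For general random coefficients, the estimates of \cite{MWZZ,Yong} rest on a smallness condition involving Burkholder--Davis--Gundy constants. Reverse H\"older inequalities for linear equations with BMO coefficients are studied in \cite{Kaz,DT,Jackson}. In the absence of jumps, the self-improvement of such inequalities gives \emph{some} exponent above two. To our knowledge, the best exponent had not been identified, even for diffusions under the standard condition.

The number $p_\kappa$ is known from planar elliptic equations with ellipticity ratio $\kappa$. There, Meyers' higher integrability theorem~\cite{Meyers} was made sharp by Astala~\cite{Astala} and Leonetti and Nesi~\cite{LN}, and the counterpart of (ii) is due to Astala, Iwaniec, and Saksman~\cite{AIS}. We use none of these results. For the driftless model of Example~\ref{ex:intro1}, the same threshold can be read off from Burkholder's inequality for differentially subordinate martingales~\cite{Burk}. That route needs pointwise positivity of the weights, which (H3) does not provide.

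Our proof borrows three classical ideas: conjugating a positive operator by a weight, from Combes and Thomas~\cite{CT}; using fractional powers of maximal functions as weights, from Coifman and Rochberg~\cite{CR}; and the calculus of running maxima, from Az\'ema and Yor~\cite{AY}. The extremal example is a local-time version of the zigzag and staircase constructions in \cite{Burk,Faraco}.

\subsection{Organization}

Section~\ref{sec:pre} records the $L^2$ theory. Section~\ref{sec:weight} proves the commutator inequality, and Section~\ref{sec:main} applies it to the closed-loop system. Section~\ref{sec:iso} treats the optimality condition and two consequences. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:end} lists open questions.

\section{Notation and Preliminaries}\label{sec:pre}

Hypotheses (H1)--(H3) are in force throughout. We write:
\begin{itemize}
\item $|\cdot|$ for the Euclidean or Frobenius norm, and $H[x]=\ip{Hx}{x}$;
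\item $\E_\tau=\E[\,\cdot\,|\mathcal F_\tau]$, and $\tau^+$ for the first jump time of $N$ strictly after $\tau$ ($\infty$ if there is none);
\item $\U^p[\sigma,\theta]$ for the predictable processes with $\|u\|_p^p=\E(\int_\sigma^\theta|u|^2\dd s)^{p/2}<\infty$, and $\U^p=\U^p[0,T]$;
\item $K$ for constants that may depend on the data and the exponents, but not on stopping times, initial states, inputs, or the weights $\phi$ of Section~\ref{sec:weight}.
\end{itemize}
For $p\ge2$ and $\sigma\le\theta$ in $\T$, the state starting from $(\sigma,\xi)$ satisfies the standard estimate~\cite{Kunita}
\begin{equation}\label{standard}
\E\sup_{[\sigma,\theta]}|X|^p\le K\,\E\Big[|\xi|^p+\Big(\int_\sigma^\theta|u|^2\dd s\Big)^{p/2}+\int_\sigma^\theta\!\!\int_Z|Fu|^p\lambda(\dd z)\dd s\Big].
\end{equation}
If $X,X'$ are the states on $[\sigma,\theta]$ generated by $(\xi,u)$ and $(\xi',u')$, put
\begin{gather*}
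\ell=\ip{QX}{X'}+\ip{SX}{u'}+\ip{SX'}{u}+\ip{Ru}{u'},\\
\fa_{\sigma,\theta}(\xi,u;\xi',u')=\E\Big[\ip{P(\theta)X(\theta)}{X'(\theta)}+\int_\sigma^\theta\ell\dd s\Big].
\end{gather*}

The next statement collects what we take from \cite{DWXZ}; see Theorem~5.2, Proposition~5.4, and Step~1 of the proof of Lemma~5.10 there.

\begin{prop}\label{prop:source}
\begin{enumerate}[label=\upshape(\roman*)]
\item Equation \eqref{SRE} has a maximal strongly regular solution. For this solution $\widehat R\ge\varepsilon I_m$, and the minimal cost from $(\tau,\xi)$ is $\E\,P(\tau)[\xi]$. A strongly regular solution whose feedback generates square-integrable controls from all initial pairs is the maximal one.
\item The component $\zeta$ of any strongly regular solution is bounded. In particular, $\widehat R$ is bounded.
\item For $\sigma\le\theta$ in $\T$ and $u\in\U^2[\sigma,\theta]$, one has $\fa_{\sigma,\theta}(0,u;0,u)\ge\varepsilon\|u\|_2^2$.
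\end{enumerate}
\end{prop}

\begin{lem}\label{lem:carleson}
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $\gamma\ge0$ be predictable, with $\E_\rho\int_\rho^\theta\gamma\dd s\le c$ for all stopping times $\sigma\le\rho\le\theta$. Then $\E_\sigma\int_\sigma^\theta\gamma Y\dd s\le c\,\E_\sigma\sup_{[\sigma,\theta]}Y$ for every adapted c\`adl\`ag $Y\ge0$.
\item For all $\tau\in\T$, $\E_\tau\int_\tau^T|\Theta|^2\dd s\le K$. Moreover, for $p\ge2$ and adapted c\`adl\`ag $X$,
\begin{equation}\label{garsia}
\E\Big(\int_\sigma^\theta|\Theta X_-|^2\dd s\Big)^{p/2}\le K\,\E\sup_{[\sigma,\theta]}|X|^p .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\rho_r=\theta\wedge\inf\{s\ge\sigma:Y(s)>r\}$. Then $\int_\sigma^\theta\gamma\one_{\{Y>r\}}\dd s\le\one_{\{\rho_r<\theta\}}\int_{\rho_r}^\theta\gamma\dd s$, and $\rho_r<\theta$ implies $\sup_{[\sigma,\theta]}Y>r$. Condition on $\mathcal F_{\rho_r}$, then on $\mathcal F_\sigma$, and integrate over $r>0$.

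(ii) Choose a constant $a$ with $P+aI_n\ge0$. The drift of $P$ is the nonnegative matrix $\widehat S^\top\widehat R^{-1}\widehat S$ plus a term of norm at most $K(1+|\Lambda|)$. By It\^o's formula, the bounded process $|P+aI_n|^2$ therefore has drift at least $\frac12|\Lambda|^2-K$. Hence $\E_\tau\int_\tau^T|\Lambda|^2\dd s\le K$, and the first claim follows from $|\Theta|\le K(1+|\Lambda|)$. By (i), $\E_\rho\int_\rho^\theta|\Theta X_-|^2\dd s\le K\E_\rho\sup_{[\sigma,\theta]}|X|^2$ for $\sigma\le\rho\le\theta$. The Garsia--Neveu lemma \cite[VI.99]{DM} converts this into \eqref{garsia}.
\end{proof}

Thus $q=2$ always belongs to the set defining $p_J$, and by H\"older's inequality that set is an interval. Since $\widehat S-D^\top\Lambda$ is bounded, $p_J=\infty$ whenever $F\widehat R^{-1}D^\top=0$, and in particular when $F=0$.

For any strongly regular solution and any two controls with square-integrable paths, It\^o's formula shows that
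\begin{equation}\label{localmart}
\ip{PX}{X'}+\int_\sigma^{\cdot}\Big(\ell-\ip{\widehat R(u-\Theta X_-)}{u'-\Theta X'_-}\Big)\dd s
\end{equation}
is a local martingale. This is the polarized completion of squares; see \cite[Section~5]{DWXZ}. For square-integrable data, \eqref{standard} and \eqref{garsia} give it an integrable supremum, so
\begin{equation}\label{square}
\fa_{\sigma,\theta}(\xi,u;\xi',u')=\E\ip{P(\sigma)\xi}{\xi'}+\E\int_\sigma^\theta\ip{\widehat R(u-\Theta X_-)}{u'-\Theta X'_-}\dd s .
\end{equation}

\begin{lem}\label{lem:L2}
Let $v$ be predictable with square-integrable paths. The closed-loop system from $(\tau,\xi)$ has a unique solution, and for every $\theta\ge\tau$ in $\T$,
\[
\E\Big[\sup_{[\tau,\theta]}|X|^2+\int_\tau^\theta|u|^2\dd s\Big]\le K\,\E\Big[|\xi|^2+\int_\tau^\theta|v|^2\dd s\Big].
\]
\end{lem}

\begin{proof}
The paths of $\Theta$ are square integrable, so the system is a linear equation driven by semimartingales and has a unique solution \cite[Chapter~V]{Protter}. By stopping and monotone convergence we may assume that $\int_\tau^\theta|u|^2\dd s$ is bounded. Proposition~\ref{prop:source}(iii), bilinearity, and \eqref{standard} give
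\[
\tfrac\varepsilon2\|u\|_2^2\le\fa_{\tau,\theta}(\xi,u;\xi,u)+K\E|\xi|^2 .
\]
By \eqref{square}, the right side is at most $K(\E|\xi|^2+\|v\|_2^2)$. Now use \eqref{standard}.
\end{proof}

\section{A Weighted Martingale Inequality}\label{sec:weight}

Fix $\sigma\in\T$ and $\delta\in(0,1)$. In this section processes live on $[\sigma,T]$, and integrals start at $\sigma$.

\begin{defn}
A \emph{$\delta$-weight} is a process $\phi=(M^*)^{\delta/2}$, where $M^*(t)=\sup_{\sigma\le s\le t}M(s)$ and $M$ is a c\`adl\`ag martingale with values in a compact subset of $(0,\infty)$ and no upward jumps on $(\sigma,T]$.
\end{defn}

The process $\varrho=\log M^*$ is then bounded, continuous, and nondecreasing, and $\dd\phi=\frac\delta2\phi\dd\varrho$. For a continuous square-integrable $\mathbb R^n$-valued martingale $w$ with $w(\sigma)=0$, set
\[
w^{\pm}=\int\phi^{\pm1}\dd w,\qquad a=\phi w^--w,\qquad b=w-\phi^{-1}w^+ .
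\]
Integration by parts gives
\begin{equation}\label{ab}
\dd a=\tfrac\delta2(w+a)\dd\varrho,\qquad \dd b=\tfrac\delta2(w-b)\dd\varrho,\qquad a(\sigma)=b(\sigma)=0 .
\end{equation}
All these processes have square-integrable suprema.

\begin{lem}\label{lem:weight}
Let $\phi$ be a $\delta$-weight.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $f\ge0$ be continuous, adapted, and of finite variation, with integrable supremum. If $f$ is nondecreasing, or if $\dd f$ is absolutely continuous with respect to $\dd\varrho$, then $\E\int_\sigma^Tf\dd\varrho\le\E f(T)$.
\item For $\tau\ge\sigma$ in $\T$, $\E_\tau\phi(T)^2\le(1-\delta)^{-1}\phi(\tau)^2$.
\item For $\psi\in\{\phi,1,\phi^{-1}\}$ and $g\in\U^2[\sigma,T]$, $\E\sup_{[\sigma,T]}|\psi\int g\dd W|^2\le K\|\psi g\|_2^2$, where $K$ depends only on $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The ratio $\mu=M/M^*$ lies in $(0,1]$, starts at $1$, and equals $1$ $\dd\varrho$-almost everywhere. Hence $\dd\mu=\dd M/M^*-\dd\varrho$ and
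\[
\dd\big(f(1-\mu)\big)=(1-\mu)\dd f+f\dd\varrho-\frac f{M^*}\dd M .
\]
In both cases $(1-\mu)\dd f\ge0$. Localize the last term, take expectations, and use $f(1-\mu)\le f$.

(ii) Doob's maximal inequality gives $\mathbb P(M^*(T)>rM^*(\tau)\,|\,\mathcal F_\tau)\le1/r$ for $r\ge1$. Integrate against $\delta r^{\delta-1}\dd r$.

(iii) Let $w=\int\psi g\dd W$, and let $w^*$ be the running maximum of $|w|$, so that $\E w^*(T)^2\le4\|\psi g\|_2^2$. This settles $\psi=1$. If $\psi=\phi^{-1}$, the process in question is $w-\phi^{-1}\int w\dd\phi$, whose norm is at most $2w^*$.

If $\psi=\phi$, the process is $w+a$. By \eqref{ab}, $|a|\le\bar a$, where $\dd\bar a=\frac\delta2(w^*+\bar a)\dd\varrho$ and $\bar a(\sigma)=0$. The process $\bar a$ is nondecreasing, and it is square integrable because $\varrho$ is bounded. By (i),
\[
\E\bar a(T)^2=\delta\,\E\int_\sigma^T\bar a(w^*+\bar a)\dd\varrho\le\delta\,\E\big[\bar a(T)w^*(T)+\bar a(T)^2\big].
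\]
Thus $\E\bar a(T)^2\le\delta^2(1-\delta)^{-2}\E w^*(T)^2$.
\end{proof}

The constants in Lemma~\ref{lem:weight}(ii)--(iii) will affect only lower-order terms. The exponent $p_\kappa$ comes from the constant in the next result.

\begin{thm}\label{thm:comm}
Let $\phi$ be a $\delta$-weight and let $w,w^\pm$ be as above. Let $H$ be a random symmetric matrix with $\underline H\le H\le\overline H$, where $\underline H,\overline H$ are bounded, symmetric, and $\mathcal F_\sigma$-measurable. Then
\begin{equation}\label{comm}
\Big|\E\ip{Hw^-(T)}{w^+(T)}-\E H[w(T)]\Big|\le\frac{\delta^2}{1-\delta^2}\,\E\,(\overline H-\underline H)[w(T)] .
\end{equation}
\end{thm}

\begin{proof}
Put $k=(1-\delta^2)^{-1}$, $c=k\delta^2=k-1$, and $\Delta=\overline H-\underline H$. The difference in \eqref{comm} is linear in $H$. It vanishes for $\mathcal F_\sigma$-measurable $H$, because the covariation of $w^-_i$ and $w^+_j$ equals that of $w_i$ and $w_j$. Considering $H-\underline H$ and $\overline H-H$, we see that it suffices to bound the difference from above when $0\le H\le\Delta$.

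\emph{Step 1: a difference of squares.} Introduce
\[
x=\frac{a-b}{2c},\qquad y=\frac{a+b}{2\delta}-kx,\qquad r=w-x-y .
\]
Then $a-b=2cx$ and $a+b=2\delta(kx+y)$, and \eqref{ab} becomes
\begin{equation}\label{xy}
\dd x=\tfrac12\big(x+k^{-1}y\big)\dd\varrho,\qquad \dd y=\tfrac12\,r\dd\varrho .
\end{equation}
By polarization,
\[
\ip{Ha}{b}=\delta^2H[kx+y]-c^2H[x]=c\big(H[x]+2\ip{Hx}{y}+k^{-1}H[y]\big).
\]
Since $\ip{Hw^-}{w^+}=\ip{H(w+a)}{w-b}$, we obtain the pathwise relation
\begin{equation}\label{sos}
\begin{aligned}
\ip{Hw^-}{w^+}-H[w]&=2c\ip{Hw}{x}-\ip{Ha}{b}\\
&=c\big(H[w-y]-H[r]-k^{-1}H[y]\big)\le c\,\Delta[w-y].
\end{aligned}
\end{equation}

\emph{Step 2: a contraction.} We claim that
\begin{equation}\label{contraction}
\E|w(T)-y(T)|^2\le\E|w(T)|^2 .
\end{equation}
The integral $\int\ip{y}{\dd w}$ is a martingale, and $w-y=r+x$. So \eqref{xy} gives
\begin{equation}\label{defect}
\E|w(T)|^2-\E|w(T)-y(T)|^2=2\,\E\int_\sigma^T\ip{w-y}{\dd y}=\E\int_\sigma^T\big(|r|^2+\ip{x}{r}\big)\dd\varrho .
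\end{equation}
Consider $f=k|x|^2+2\ip xy+2|y|^2$, which is nonnegative since $k\ge1$. By \eqref{xy}, $f(\sigma)=0$ and $\dd f=f'\dd\varrho$, where
\[
f'=k|x|^2+2\ip xy+k^{-1}|y|^2+\ip xr+2\ip yr .
\]
Consequently,
\[
|r|^2+\ip xr=(f'-f)+|r-y|^2+\delta^2|y|^2\ge f'-f .
\]
The right side of \eqref{defect} is therefore at least $\E f(T)-\E\int_\sigma^Tf\dd\varrho$, which is nonnegative by Lemma~\ref{lem:weight}(i). This proves \eqref{contraction}.

Replacing $w$ by the martingale $\Delta^{1/2}w$ replaces $y$ by $\Delta^{1/2}y$. Hence $\E\Delta[w(T)-y(T)]\le\E\Delta[w(T)]$, and \eqref{sos} at time $T$ finishes the proof.
\end{proof}

\section{Higher Integrability of the Closed-Loop System}\label{sec:main}

\begin{thm}\label{thm:main}
Let {\upshape(H1)--(H3)} hold, and let $\kappa$ be a distortion bound.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $2<p<\min\{p_\kappa,p_J\}$, then for all $\tau$, $\xi$, and $v$, the closed-loop system \eqref{state}, \eqref{loop} satisfies
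\begin{equation}\label{mainest}
\E\Big[\sup_{[\tau,T]}|X|^p+\Big(\int_\tau^T|u|^2\dd s\Big)^{p/2}\Big]\le K\,\E\Big[|\xi|^p+\Big(\int_\tau^T|v|^2\dd s\Big)^{p/2}+\int_\tau^T\!\!\int_Z|Fv|^p\lambda(\dd z)\dd s\Big].
\end{equation}
\item If $p>2$ and $\E\sup_{[\tau,T]}|X^*|^p\le K\E|\xi|^p$ for all $(\tau,\xi)$, then $p\le p_J$.
\end{enumerate}
Consequently, $\min\{p_\kappa,p_J\}\le p^*\le p_J$. If $F=0$, then \eqref{mainest} holds for all $2\le p<p_\kappa$.
\end{thm}

The proof occupies the rest of the section. For part (i), it runs as follows:
\[
\text{(H3) and Theorem~\ref{thm:comm}}\ \Rightarrow\ \text{weighted convexity}\ \Rightarrow\ L^p\text{ bound between jumps}\ \Rightarrow\ \eqref{mainest}.
\]

\subsection{Weighted convexity between jumps}

For $h\in(0,1]$, call $[\sigma,\theta]$ an \emph{$h$-interval} if $\sigma,\theta\in\T$ and $\sigma\le\theta\le(\sigma+h)\wedge\sigma^+$. On such an interval we abbreviate $\fa=\fa_{\sigma,\theta}$ and $\|Y\|_S^2=\E\sup_{[\sigma,\theta]}|Y|^2$, and we extend controls by zero after $\theta$. The state $X$ generated by $(\xi,u)$ agrees on $[\sigma,\theta)$ with the continuous solution of
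\begin{equation}\label{check}
\dd\check X=(\check A\check X+\check Bu)\dd s+(C\check X+Du)\dd W,\qquad\check X(\sigma)=\xi,
\end{equation}
where $\check A=A-\int_ZE\,\lambda(\dd z)$ and $\check B=B-\int_ZF\,\lambda(\dd z)$.

The only possible jump in $(\sigma,\theta]$ is at $\theta$. There the state jumps by $\chi=E\check X+Fu$, and $P$ jumps by $\zeta$. The compensation formula gives
\begin{align*}
&\E\ip{P(\theta)X(\theta)}{X'(\theta)}-\E\ip{P(\theta)\check X(\theta)}{\check X'(\theta)}\\
&\qquad=\E\int_\sigma^\theta\!\!\int_Z\Big(\ip{(P_-+\zeta)(\check X+\chi)}{\check X'+\chi'}-\ip{(P_-+\zeta)\check X}{\check X'}\Big)\lambda(\dd z)\dd s .
\end{align*}
Since $\zeta$ is bounded, there are bounded predictable $\check Q,\check S,\check R$, independent of the interval, such that
\begin{equation}\label{reduced}
\fa(\xi,u;\xi',u')=\E\Big[\ip{P(\theta)\check X(\theta)}{\check X'(\theta)}+\int_\sigma^\theta\big(\ip{\check Q\check X}{\check X'}+\ip{\check S\check X}{u'}+\ip{\check S\check X'}{u}+\ip{\check Ru}{u'}\big)\dd s\Big].
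\end{equation}

\begin{lem}\label{lem:state}
Fix $\delta\in(0,1)$. For all sufficiently small $h$, all $h$-intervals, all $\delta$-weights $\phi$ on $[\sigma,T]$, and $\psi\in\{\phi,1,\phi^{-1}\}$, square-integrable data satisfy
\[
\|\psi\check X\|_S^2\le K\big(\E|\psi(\sigma)\xi|^2+\|\psi u\|_2^2\big).
\]
If $\xi=0$, then also $\|\psi(\check X-\int Du\dd W)\|_S\le K\sqrt h\,\|\psi u\|_2$. The constant $K$ is independent of $h$.
\end{lem}

\begin{proof}
For $g\in\U^2[\sigma,\theta]$, the Cauchy--Schwarz inequality gives
\[
\Big\|\psi\int g\dd s\Big\|_S^2\le h\,\E\int_\sigma^\theta\Big(\sup_{t\ge s}\psi(t)^2\Big)|g(s)|^2\dd s\le Kh\|\psi g\|_2^2 .
\]
The last step uses Lemma~\ref{lem:weight}(ii) if $\psi=\phi$, and monotonicity otherwise. Likewise, $\|\psi\xi\|_S^2\le K\E|\psi(\sigma)\xi|^2$. Lemma~\ref{lem:weight}(iii) yields
\[
\Big\|\psi\int Du\dd W\Big\|_S\le K\|\psi u\|_2,\qquad\Big\|\psi\int C\check X\dd W\Big\|_S\le K\sqrt h\,\|\psi\check X\|_S .
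\]
Hence, by \eqref{check},
\[
\Big\|\psi\Big(\check X-\xi-\int Du\dd W\Big)\Big\|_S\le K\sqrt h\,\big(\|\psi\check X\|_S+\|\psi u\|_2\big).
\]
The norm $\|\psi\check X\|_S$ is finite because $\psi$ is bounded. It can be absorbed once $K\sqrt h\le\frac12$, and both claims follow.
\end{proof}

\begin{prop}\label{prop:weighted}
Let $0<\delta<\kappa^{-1/2}$. There are $h_0,\varepsilon_0>0$ such that, on every $h_0$-interval and for every $\delta$-weight $\phi$,
\[
\fa(0,u;0,\phi^2u)\ge\varepsilon_0\|\phi u\|_2^2,\qquad u\in\U^2[\sigma,\theta].
\]
\end{prop}

\begin{proof}
Work on an $h$-interval. Put $g=\phi u$ and $w=\int Dg\dd W$, so that $w^\pm=\int D\phi^{\pm1}g\dd W$. Let $X^-,X^0,X^+$ solve \eqref{check} from $0$ with the controls $\phi^{-1}g$, $g$, $\phi g$, respectively. By Lemma~\ref{lem:state},
\begin{gather}
\|\phi X^-\|_S+\|X^0\|_S+\|\phi^{-1}X^+\|_S\le K\|g\|_2,\label{three}\\
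\|\phi(X^--w^-)\|_S+\|X^0-w\|_S+\|\phi^{-1}(X^+-w^+)\|_S\le K\sqrt h\,\|g\|_2 .\notag
\end{gather}
The products in \eqref{reduced} are unchanged if one factor is multiplied by $\phi$ and the other by $\phi^{-1}$. Each running term containing a state gains a factor $\sqrt h$ from the time integral. Therefore
\begin{align*}
\fa(0,u;0,\phi^2u)&=\E\ip{P(\theta)w^-(\theta)}{w^+(\theta)}+\E\int_\sigma^\theta\check R[g]\dd s+e_1,\\
\fa(0,g;0,g)&=\E\,P(\theta)[w(\theta)]+\E\int_\sigma^\theta\check R[g]\dd s+e_2,
\end{align*}
with $|e_1|+|e_2|\le K\sqrt h\,\|g\|_2^2$.

Let $\varpi$ be a common modulus of continuity of $\underline P$ and $\overline P$. Apply Theorem~\ref{thm:comm} with
\[
H=P(\theta),\qquad\underline H=\underline P(\sigma)-\varpi(h)I_n,\qquad\overline H=\overline P(\sigma)+\varpi(h)I_n .
\]
By the It\^o isometry and \eqref{kappa}, $\E(\overline H-\underline H)[w(\theta)]\le\big((\kappa-1)\varepsilon+K\varpi(h)\big)\|g\|_2^2$. Since $\fa(0,g;0,g)\ge\varepsilon\|g\|_2^2$ by Proposition~\ref{prop:source}(iii),
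\[
\fa(0,u;0,\phi^2u)\ge\Big(\varepsilon-\frac{\delta^2}{1-\delta^2}(\kappa-1)\varepsilon-K\sqrt h-K\varpi(h)\Big)\|g\|_2^2 .
\]
As $h\downarrow0$, the bracket tends to $\varepsilon(1-\kappa\delta^2)/(1-\delta^2)>0$.
\end{proof}

\subsection{Choice of the weight}

The next estimate requires no condition on the jump matrix.

\begin{prop}\label{prop:local}
Let $2<p<p_\kappa$. There are $h_0,K_0>0$ such that, on every $h_0$-interval, the closed-loop system from $(\sigma,\xi)$ satisfies
\[
\E\Big[\sup_{[\sigma,\theta]}|\check X|^p+\Big(\int_\sigma^\theta|u|^2\dd s\Big)^{p/2}\Big]\le K_0\,\E\Big[|\xi|^p+\Big(\int_\sigma^\theta|v|^2\dd s\Big)^{p/2}\Big].
\]
\end{prop}

\begin{proof}
Since $p<p_\kappa$, we can fix $\delta$ with $1-2/p<\delta<\kappa^{-1/2}$. Take $h_0$ small enough for Lemma~\ref{lem:state} and Proposition~\ref{prop:weighted}. Put $\Xi=|\xi|^2+\int_\sigma^\theta|v|^2\dd s$, and assume $\E\Xi^{p/2}<\infty$. Then $u\in\U^2[\sigma,\theta]$ by Lemma~\ref{lem:L2}.

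\emph{Step 1: an estimate for every weight.} Let $\phi$ be a $\delta$-weight, and define $g=\phi u$ and $X^+$ as in the preceding proof. Identity \eqref{square} with $(\xi',u')=(0,\phi^2u)$ reads
\[
\fa(0,u;0,\phi^2u)=-\fa(\xi,0;0,\phi g)+\E\int_\sigma^\theta\ip{\widehat R\,\phi v}{g-\Theta\phi^{-1}X^+}\dd s .
\]
By \eqref{reduced}, Lemma~\ref{lem:state}, and \eqref{three}, the first term on the right is at most $K(\E|\phi(\sigma)\xi|^2)^{1/2}\|g\|_2$. By \eqref{garsia} with exponent $2$ and \eqref{three}, the second is at most $K\|\phi v\|_2\|g\|_2$. Proposition~\ref{prop:weighted} now gives
\begin{equation}\label{weightedL2}
\E\int_\sigma^\theta\phi^2|u|^2\dd s\le K\,\E\big[\phi(\theta)^2\,\Xi\big].
\end{equation}

\emph{Step 2: a weight built from the control.} Let $r=\delta p/(p-2)$, so that $r>1$. For $\eta>0$, $j\ge1$, and $t\ge\sigma$, set
\[
V(t)=\eta+j\wedge\int_\sigma^{t\wedge\theta}|u|^2\dd s,\qquad M(t)=\E_t\big[V(\theta)^{p/(2r)}\big].
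\]
The martingale $M$ takes values in a compact subset of $(0,\infty)$ and is constant after $\theta$. By martingale representation it jumps only when $N$ does, so $\theta$ is its only possible jump time after $\sigma$. Since $V$ is nondecreasing, $M\ge V^{p/(2r)}$, with equality at $\theta$. Continuity of $V$ then gives $M(\theta-)\ge M(\theta)$ on $\{\theta>\sigma\}$. Thus $\phi=(M^*)^{\delta/2}$ is a $\delta$-weight.

We have $\phi^2\ge V^{p/2-1}$, so the left side of \eqref{weightedL2} is at least $\frac2p\big(\E V(\theta)^{p/2}-\eta^{p/2}\big)$. By Doob's inequality,
\[
\E\phi(\theta)^{2p/(p-2)}=\E M^*(\theta)^r\le K\,\E V(\theta)^{p/2}.
\]
H\"older's inequality in \eqref{weightedL2} therefore yields
\[
\E V(\theta)^{p/2}\le\eta^{p/2}+K\big(\E V(\theta)^{p/2}\big)^{1-2/p}\big(\E\Xi^{p/2}\big)^{2/p}.
\]
Let $\eta\downarrow0$, cancel the finite common factor, and let $j\to\infty$. This gives $\|u\|_p^p\le K\E\Xi^{p/2}$. The bound on $\check X$ follows from the standard estimate for the diffusion \eqref{check}.
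\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Assume that the right side of \eqref{mainest} is finite, and choose $q\in(p,p_J)$. By H\"older's inequality and \eqref{exponents},
\[
c(h):=\sup_{\rho\in\T}\Big\|\E_\rho\int_\rho^{(\rho+h)\wedge T}\!\!\int_Z|\Gamma|^p\lambda(\dd z)\dd s\Big\|_\infty\le Kh^{1-p/q}.
\]
With $h_0,K_0$ from Proposition~\ref{prop:local}, fix $h\le h_0$ such that $2^pK_0c(h)\le\frac12$.

Let $\tau'=(\tau+h)\wedge T$, $\sigma_0=\tau$, and $\sigma_{j+1}=\sigma_j^+\wedge\tau'$. Let $\Omega_j\in\mathcal F_{\sigma_j}$ be the event that $N$ has at least $j$ jumps in $(\tau,\tau']$. Each $[\sigma_j,\sigma_{j+1}]$ is an $h_0$-interval, and it reduces to a point off $\Omega_j$. Let $\check X_j$ solve \eqref{check} on it from $\one_{\Omega_j}X(\sigma_j)$, and put
\begin{gather*}
x_j=\E\big[\one_{\Omega_j}|X(\sigma_j)|^p\big],\qquad y_j=\E\sup_{[\sigma_j,\sigma_{j+1}]}|\check X_j|^p,\\
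z_j=\E\Big(\int_{\sigma_j}^{\sigma_{j+1}}|v|^2\dd s\Big)^{p/2}+\E\int_{\sigma_j}^{\sigma_{j+1}}\!\!\int_Z|Fv|^p\lambda(\dd z)\dd s .
\end{gather*}
Proposition~\ref{prop:local} gives $y_j\le K_0(x_j+z_j)$. The compensation formula and Lemma~\ref{lem:carleson}(i) give
\[
x_{j+1}=\E\int_{\sigma_j}^{\sigma_{j+1}}\!\!\int_Z|\Gamma\check X_j+Fv|^p\lambda(\dd z)\dd s\le2^p\big(c(h)y_j+z_j\big)\le\tfrac12x_j+Kz_j .
\]
Hence
\[
\E\sup_{[\tau,\tau']}|X|^p\le\sum_jy_j\le K\Big(x_0+\sum_jz_j\Big).
\]
Because $p\ge2$, the last expression is bounded by the right side of \eqref{mainest}. Repeating the argument on $\lceil T/h\rceil$ consecutive blocks bounds $X$ on $[\tau,T]$, and \eqref{garsia} then bounds $u=\Theta X_-+v$.

(ii) For $\rho\in\T$, let $\Phi_\rho$ be the matrix solution of the closed-loop system with $v=0$ and $\Phi_\rho(\rho)=I_n$. Let $\check\Phi_\rho$ be its continuous version up to $\rho^+$, as in \eqref{check}. Applying the hypothesis to coordinate vectors multiplied by indicators of $\mathcal F_\rho$-events gives $\E_\rho\sup_{[\rho,T]}|\Phi_\rho|^p\le K$.

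Starting from $\tau_0=\tau$, define
\[
\tau_{j+1}=T\wedge\tau_j^+\wedge\inf\big\{s\ge\tau_j:|\check\Phi_{\tau_j}(s)-I_n|\ge\tfrac12\big\}.
\]
On $[\tau_j,\tau_{j+1}]$ we have $|\Gamma\check\Phi_{\tau_j}|\ge\frac12|\Gamma|$. By the compensation formula,
\begin{equation}\label{onestep}
\E_{\tau_j}\int_{\tau_j}^{\tau_{j+1}}\!\!\int_Z|\Gamma|^p\lambda(\dd z)\dd s\le2^p\,\E_{\tau_j}\big[\one_{\{\tau_{j+1}=\tau_j^+\}}|\Phi_{\tau_j}(\tau_{j+1})|^p\big]\le K\one_{\{\tau_j<T\}} .
\end{equation}
If $\tau_{j+1}<T$, then either $\tau_{j+1}=\tau_j^+$ or $|\check\Phi_{\tau_j}(\tau_{j+1})-I_n|=\frac12$. As $\check\Phi_{\tau_j}$ is bounded on its interval, \eqref{check} gives
\[
\E_\tau|\check\Phi_{\tau_j}(\tau_{j+1})-I_n|^2\le K\,\E_\tau\int_{\tau_j}^{\tau_{j+1}}(1+|\Theta|^2)\dd s .
\]
Summing and using Lemma~\ref{lem:carleson}(ii), we find $\sum_j\mathbb P(\tau_j<T\,|\,\mathcal F_\tau)\le1+\lambda(Z)T+K$. In particular, $\tau_j=T$ for all large $j$, almost surely. Summing \eqref{onestep} now shows that $\E_\tau\int_\tau^T\int_Z|\Gamma|^p\lambda(\dd z)\dd s\le K$, so $p\le p_J$.

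The final assertions follow from (i), (ii), and Lemma~\ref{lem:L2}, which covers $p=2$.
\end{proof}

\section{\texorpdfstring{$L^p$}{Lp}-Solvability of the Optimality Condition}\label{sec:iso}

Write $X^u$ for the state starting from $0$ at time $0$, and put $\fa(u,w)=\fa_{0,T}(0,u;0,w)$. The first-order condition for Problem (SLQ-J) at time $0$, with any additional linear terms in the cost, has the form
\begin{equation}\label{euler}
\fa(u,w)=\mathcal L(w)\qquad\text{for all }w,
\end{equation}
where the linear functional $\mathcal L$ contains the initial state and those terms. This is the variational form of the coupled forward-backward optimality system.

\begin{thm}\label{thm:iso}
Let {\upshape(H1)--(H3)} hold with $F=0$, and let $\kappa$ be a distortion bound. Suppose that $|1-2/p|<\kappa^{-1/2}$, and let $p'=p/(p-1)$. Then $\fa$ is continuous on $\U^p\times\U^{p'}$. For each bounded linear functional $\mathcal L$ on $\U^{p'}$, exactly one $u\in\U^p$ satisfies \eqref{euler} for all $w\in\U^{p'}$, and $\|u\|_p\le K\|\mathcal L\|$.
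\end{thm}

\begin{proof}
The condition on $p$ says that $p$ and $p'$ both lie in $(1,p_\kappa)$.

\emph{Step 1: factorization.} By Lemma~\ref{lem:L2}, the map $\mathcal Mu=u-\Theta X^u_-$ is a bijection of the predictable processes with square-integrable paths. We claim that, for $1<r<p_\kappa$, it is an isomorphism of $\U^r$ and $\E\sup|X^u|^r\le K\|u\|_r^r$.

For $r\ge2$ this follows from \eqref{standard}, \eqref{garsia}, and Theorem~\ref{thm:main}. For $r<2$, note that for every $\theta\in\T$,
\[
\E\Big[|X^u(\theta)|^2+\int_0^\theta|\mathcal Mu|^2\dd s\Big]\le K\,\E\int_0^\theta|u|^2\dd s,\qquad\E\int_0^\theta|u|^2\dd s\le K\,\E\int_0^\theta|\mathcal Mu|^2\dd s .
\]
The dominating processes are continuous and nondecreasing, so Lenglart's inequality \cite[Proposition~IV.4.7]{RY} with exponent $r/2$ proves the claim.

Continuity of $\fa$ now follows from H\"older's inequality. By \eqref{square} and the density of bounded processes,
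\begin{equation}\label{factor}
\fa(u,w)=\E\int_0^T\ip{\widehat R\,\mathcal Mu}{\mathcal Mw}\dd s,\qquad u\in\U^p,\ w\in\U^{p'} .
\end{equation}

\emph{Step 2: duality.} The map $w\mapsto\int_0^Tw\dd W$ is an isomorphism of $\U^{p'}$ onto a subspace of $L^{p'}(\Omega;\mathbb R^m)$. By the Hahn--Banach theorem, $\mathcal L(\mathcal M^{-1}w)=\E\ip{\eta}{\int_0^Tw\dd W}$ for some $\eta$ with $\|\eta\|_{L^p}\le K\|\mathcal L\|$. Let $g$ be the Brownian integrand of the martingale $\E_t\eta$. The Burkholder--Davis--Gundy inequality gives $\|g\|_p\le K\|\mathcal L\|$, and It\^o's formula gives
\[
\mathcal L(\mathcal M^{-1}w)=\E\int_0^T\ip gw\dd s .
\]
In view of \eqref{factor}, equation \eqref{euler} is equivalent to $\widehat R\,\mathcal Mu=g$. Its unique solution in $\U^p$ is $u=\mathcal M^{-1}\widehat R^{-1}g$.
\end{proof}

Higher integrability of the optimal flow also enlarges the uniqueness class in Proposition~\ref{prop:source}(i). Here $F$ is arbitrary.

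\begin{coro}\label{cor:unique}
Let {\upshape(H1)--(H3)} hold and $2<p<\min\{p_\kappa,p_J\}$. Let $(P',\Lambda',\zeta')$ be a strongly regular solution of \eqref{SRE}. Suppose that, from every deterministic initial pair $(t,x')$, its feedback generates a state $X'$ with $\E\sup_{[t,T]}|X'|^{p/(p-1)}<\infty$. Then it is the maximal solution.
\end{coro}

\begin{proof}
Let $X^*$ start from $(t,x)$. Apply \eqref{localmart} to $(X^*,X')$, once for $P$ and once for $P'$. Each time, one of the two controls is the corresponding feedback, so the term containing $\widehat R$ vanishes. Subtracting, we see that $\ip{(P-P')X^*}{X'}$ is a local martingale. Its supremum is integrable by Theorem~\ref{thm:main} and H\"older's inequality, and it vanishes at $T$. Hence $\ip{(P-P')(t)x}{x'}=0$ for all $x,x'$. Thus $P'=P$, and the martingale parts agree as well.
\end{proof}

Since the weights in Theorem~\ref{thm:iso} need only be measurable and bounded, the theorem applies to nonlinear optimality systems by linearization.

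\begin{coro}\label{cor:convex}
Let {\upshape(H1)} hold with $F=0$, $D^\top D\le d_0I_m$, and $A+A^\top+C^\top C+\int_ZE^\top E\,\lambda(\dd z)\le a_0I_n$, where $a_0\ge0$. Consider the cost
\[
\E\Big[g(X(T))+\int_0^Tf(s,X,u)\dd s\Big],\qquad X(0)=x_0,
\]
where $g$ is $\mathcal F_T$-measurable, $f$ is predictable, both are $C^2$ in $(x,u)$ with uniformly bounded second derivatives, and $g(0)$ and $f(\cdot,0,0)$ are integrable. Assume that $g$ and $f-\varepsilon|u|^2$ are convex, $g_{xx}\le2g_0I_n$, and $f_{xx}\le2q_0I_n$. Set
\[
\kappa=1+d_0\,e^{a_0T}(g_0+Tq_0)/\varepsilon .
\]
If $2\le p<p_\kappa$, $g_x(0)\in L^p$, and $\nabla f(\cdot,0,0)\in\U^p$, then the minimizer $u^*\in\U^2$ belongs to $\U^p$, and $\E\sup_{[0,T]}|X^*|^p<\infty$.
\end{coro}

\begin{proof}
The cost is continuous, G\^ateaux differentiable, and strongly convex on $\U^2$, so it has a unique minimizer. Define
\[
G=\frac12\int_0^1g_{xx}(rX^*(T))\dd r,\qquad\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}=\frac12\int_0^1\nabla^2f(s,rX^*_-,ru^*)\dd r .
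\]
These weights satisfy (H2) and (H3), and the resulting quadratic cost is nonnegative. Testing it with the zero control shows that $0\le P\le e^{a_0T}(g_0+Tq_0)I_n$. Hence $\kappa$ is a distortion bound.

The first-order condition for $u^*$ is \eqref{euler} on $\U^2$, with
\[
\mathcal L(w)=-\fa_{0,T}(x_0,0;0,w)-\frac12\,\E\Big[\ip{g_x(0)}{X^w(T)}+\int_0^T\ip{\nabla f(s,0,0)}{(X^w,w)}\dd s\Big].
\]
This functional is bounded on $\U^{p'}$. Theorem~\ref{thm:iso} provides a solution in $\U^p\subset\U^2$, which equals $u^*$ by (H3). The state bound follows from \eqref{standard}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

In both examples $n=m=1$, $A=B=C=E=Q=S=0$, $R=1$, and $G\ge0$, so (H3) holds with $\varepsilon=1$. Here every \emph{nonnegative} strongly regular solution of \eqref{SRE} is the maximal one. Indeed, by \eqref{localmart}, $PX^2+\int u^2\dd s$ is a nonnegative local martingale along its closed loop. The closed-loop control is therefore square integrable, and Proposition~\ref{prop:source}(i) applies.

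\begin{exam}[The exponent $p_\kappa$ is attained]\label{ex:sharp}
Let $F=0$, $\kappa>1$, $\nu=\sqrt\kappa$, and $\beta(t)=(T-t)^{-1/2}$. With $\operatorname{sgn}0=-1$, consider
\[
\dd U=\tfrac12\operatorname{sgn}(U)\beta^2\dd t+\beta\dd W,\qquad U(0)=0 .
\]
A deterministic time change gives this equation a bounded drift and unit diffusion, so it has a strong solution on $[0,T)$ by Zvonkin's theorem~\cite{Zvonkin}. Let $\vartheta$ be the exit time of $U$ from $(-\log\nu,\log\nu)$, and let $L$ be the local time of $U$ at $0$. Tanaka's formula gives
\begin{equation}\label{tanaka}
\dd|U|=\tfrac12\beta^2\dd t+\operatorname{sgn}(U)\beta\dd W+\dd L .
\end{equation}
Hence $\E\int_0^\vartheta\beta^2\dd t\le2\log\nu$, and in particular $\vartheta<T$ almost surely. Freeze $U$ and $L$ at $\vartheta$, and define
\[
D=\one_{\{U>0\}}\one_{[0,\vartheta]},\qquad P=\nu e^U-1,\qquad\Lambda=(1+P)\beta\one_{[0,\vartheta]},\qquad G=P(T)\in\{0,\kappa-1\}.
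\]
By It\^o's formula,
\[
\dd P=D(1+P)\beta^2\dd t+\Lambda\dd W=\frac{D^2\Lambda^2}{1+D^2P}\dd t+\Lambda\dd W .
\]
So $(P,\Lambda,0)$ is the maximal solution, and $\Theta=-D\beta$. Since $0\le P\le\kappa-1$, the number $\kappa$ is a distortion bound. The optimal state from $(0,1)$ satisfies $\dd\log X^*=-\one_{\{U>0\}}\dd U$, and Tanaka's formula gives
\[
X^*=\exp\big(\tfrac12L-\max\{U,0\}\big).
\]

To find the law of $L(T)$, put $V=1-e^{-|U|}$. By \eqref{tanaka}, $V-L$ is a local martingale, and $V=0$ on the support of $\dd L$. Thus $e^{-\alpha L}(1+\alpha V)$ is a bounded martingale for every $\alpha>0$, and
\[
\E e^{-\alpha L(T)}=\frac1{1+\alpha(1-1/\nu)} .
\]
Therefore $L(T)$ is exponential with mean $1-1/\nu=2/p_\kappa$. We conclude that
\[
\nu^{-1}e^{L(T)/2}\le X^*(T)\le e^{L(T)/2},\qquad\mathbb P\big(e^{L(T)/2}>r\big)=r^{-p_\kappa}\quad(r\ge1).
\]
This proves the claim of Example~\ref{ex:intro1}, and $\E X^*(T)^{p_\kappa}=\infty$. Together with Theorem~\ref{thm:main}, it gives $p^*=p_\kappa$. The range in Corollary~\ref{cor:convex} is also exact here, with $a_0=q_0=0$, $d_0=1$, and $g_0=\kappa-1$.

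Finally, the functional $\mathcal L(w)=-\E[GX^w(T)]$ is bounded on $\U^r$ for every $r>1$, and the only solution of \eqref{euler} in $\U^2$ is $u^*$. So the conclusion of Theorem~\ref{thm:iso} fails for $p\ge p_\kappa$. Since $\fa$ is symmetric and the spaces $\U^r$ are reflexive, that conclusion holds for $p$ if and only if it holds for $p'$. Hence it also fails for $1<p\le2\nu/(\nu+1)$.
\end{exam}

\begin{remark}
When $F=0$, a fourth moment is guaranteed if $\kappa<4$ and can fail at $\kappa=4$.

The constant in Theorem~\ref{thm:comm} is optimal for each $\delta$. Suppose that a smaller constant $c'$ worked. Choose $\kappa>\delta^{-2}$ with $c'(\kappa-1)<1$. Proposition~\ref{prop:weighted} would then hold for this $\delta$. Since $1-2/p_\kappa<\delta$, the rest of Section~\ref{sec:main} would give a finite moment of order $p_\kappa$ in Example~\ref{ex:sharp}, a contradiction.
\end{remark}

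\begin{exam}[Controlled jumps remove the gain of integrability]\label{ex:jump}
Let $\lambda(Z)=1$, $D=F=1$, and $\eta>0$. Given a deterministic $\beta_0\in L^2(0,T)$, let $U$ be the process $\eta/2+\int_0^\cdot\beta_0\dd W$ stopped at its exit time $\vartheta$ from $(0,\eta)$. Put
\[
\beta=\beta_0\one_{[0,\vartheta]},\qquad P=\tfrac12(e^U-1),\qquad\Lambda=\tfrac12e^U\beta,\qquad G=P(T).
\]
With $\zeta=0$ we have $\widehat R=1+2P=e^U$ and $\dd P=\Lambda^2\widehat R^{-1}\dd t+\Lambda\dd W$. Thus $(P,\Lambda,0)$ is the maximal solution, $\Theta=-\beta/2$, and $\Gamma=1-\beta/2$. The distortion bound $\kappa=(1+e^\eta)/2$ tends to $1$ as $\eta\downarrow0$.

Take $\beta_0(t)=t^{-1/2}/\log(eT/t)$, and let $T_1$ be the first jump time of $N$. The optimal state from $(0,1)$ is a square-integrable martingale. For $p>2$, Jensen's inequality and the compensation formula give
\[
\E|X^*(T)|^p\ge\E\big[\one_{\{T_1\le T\}}|X^*(T_1)|^p\big]=\E\int_0^{T_1\wedge T}|1-\beta/2|^p\,|X^*_-|^p\dd t=\infty .
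\]
The last equality holds because $\vartheta\wedge T_1>0$, $X^*(t)\to1$ as $t\downarrow0$, and $\beta_0^p$ is not integrable near $0$. This is Example~\ref{ex:intro2}, and $p^*=p_J=2$.

If instead $\beta_0(t)=t^{-1/r}$ with $r>2$, then $p_J=r$. For $\eta$ so small that $p_\kappa\ge r$, Theorem~\ref{thm:main} gives $p^*=r$. So the jump index is the critical exponent in examples with every prescribed value in $[2,\infty)$.
\end{exam}

\section{Conclusion}\label{sec:end}

For bounded random coefficients and jumps of finite intensity, uniform convexity determines a sharp range of integrability for the optimal closed loop. The Brownian part guarantees all orders below $2\sqrt\kappa/(\sqrt\kappa-1)$, and controlled jumps impose the separate ceiling $p_J$. The proof uses neither positivity of the weights nor invertibility of the closed-loop jump matrix.

Three questions are left open. First, Example~\ref{ex:sharp} suggests a weak-type estimate at $p=p_\kappa$, but our absorption of lower-order terms needs a strict inequality. Second, Theorem~\ref{thm:iso} assumes $F=0$, and with controlled jumps other control spaces would be needed. Third, for jumps of infinite activity there are no intervals between jumps, and we do not know what replaces $p_\kappa$.

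\end{document}
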